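# Model Based Reinforcement Learning without Exploration: A Tight log log Bound for Goal-Directed Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Kalmár, Szepesvári and Lőrincz for ε-stationary Markovian decision problems assumes that every action is tried infinitely often in every state. Their robot, however, learnt well with exploration switched off. We determine what can be guaranteed without this assumption. Consider a finite goal-directed task whose immediate costs are at least 1 and whose optimal expected costs are at most $D$. Run adaptive dynamic programming with tables that start at zero and visit counters that start at an integer $m\ge1$. If the task is stationary and the learner is greedy in the limit, its expected long-run cost per trial is $O\big(D(1+m^{-2}\log\log D)\big)$ for large $D$. The bound does not depend on the numbers of states and actions or on the discount factor. An undiscounted example, with many actions and a fixed tie-breaking order, shows that it is tight for the purely greedy learner, for every $m$. The upper bound follows from a maximal inequality for the estimated values under arbitrary adaptive sampling. This inequality also holds for $n$-state ε-stationary tasks with $n\varepsilon D\le 1/100$.

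## 1 Introduction

Model-based reinforcement learning (RL) estimates transition probabilities and costs from experience and acts on the solution of the estimated problem. Kalmár, Szepesvári and Lőrincz [8] used it to learn which of a robot's modules to run. Since the transition probabilities of such a system drift, they introduced ε-stationary Markovian decision problems (MDPs), and proved that the estimated values approach a neighbourhood of the optimal ones.

Their theorem assumes that every module is tried infinitely often in every state. Their experiments made no provision for this. The Boltzmann temperature was lowered geometrically, and in one series it was zero from the start. For adaptive dynamic programming (ADP), the mean numbers of failed trials were 61, 52, 45 and 44 at initial temperatures 100, 50, 25 and 0. There were too few runs to rank these figures, but switching exploration off did no visible harm.

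A greedy learner need not find an optimal policy. A run of bad luck can make a good module look expensive, and the error is then never corrected. In an MDP such errors occur in many states and feed into one another through the Bellman equations. We ask how much they can cost in total.

The answer depends on the initial value $m$ of the visit counters. In the convergence theorem of [8] the counters start at 1, so the initial tables keep the weight of one observation. We take these tables to be zero, which amounts to dividing all sums by $N+m$ instead of $N$. Suppose that immediate costs are at least 1 and that $D$ bounds the optimal cost of reaching the goal from any state. For finite stationary tasks, integers $m\ge1$ and large $D$, we prove that the worst-case expected long-run cost per trial of greedy ADP is

$$\Theta\Big(D\Big(1+\frac{\log\log D}{m^2}\Big)\Big).$$

With $m=0$ there is no bound in terms of $D$ at all. A single fictitious observation reduces the worst-case loss to a factor of order $\log\log D$, however large the task is. Order $\sqrt{\log\log D}$ such observations are necessary and sufficient for a cost of $O(D)$. The guarantees we know for related methods add optimism that grows with the size of the problem.

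Section 2 proves the upper bound and its ε-stationary version. Section 3 constructs the matching example. Earlier work is discussed in Section 4, and Section 5 states the limits of the results.

## 2 Learning without Exploration

### 2.1 Goal-Directed Decision Problems

Let $S$ be a set of $n$ states, one of which is the goal $g$. Each state $s\ne g$ has a finite set $A(s)$ of actions, which we call modules. Module $a$ costs $c(s,a)\ge1$ and has ideal transition probabilities $p^*(s,a,\cdot)$.

At step $t$ the learner is in state $s_t\neq g$, executes $a_t$ and observes an outcome $y_t$. Let $p_t$ be the law of $y_t$ given the whole past, including $s_t$ and $a_t$. The task is *ε-stationary* if always

$$|p_t(x)-p^*(s_t,a_t,x)|\le\varepsilon\qquad\text{for all }x\in S.$$

It is *stationary* if $\varepsilon=0$.

Learning proceeds in trials, each starting at $s_0$. Fix $\gamma\in(0,1]$. A trial ends if $y_t=g$. Otherwise it is cut off with probability $1-\gamma$, and continues from $y_t$ with probability $\gamma$. Expected trial costs are thus the usual discounted costs.

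We assume that under $p^*$ some policy has finite expected trial cost from every state. Then there is an optimal stationary deterministic policy $\pi$ [3], whose value function satisfies

$$v^*(s)=c(s,\pi(s))+\gamma\sum_x p^*(s,\pi(s),x)\,v^*(x),\qquad v^*(g)=0.$$

Throughout, $D\ge\max_s v^*(s)$.

Let $N_t(s,a)$ count the executions of $a$ in $s$ before step $t$. For an integer $m\ge1$, the ADP estimates are defined by $v_t(g)=0$ and

$$Q_t(s,a)=\frac{1}{N_t(s,a)+m}\sum_{i<t:\,(s_i,a_i)=(s,a)}\big(c(s,a)+\gamma v_t(y_i)\big),\qquad v_t(s)=\min_a Q_t(s,a).\tag{1}$$

These are the Bellman equations of the running-average model, with $m$ fictitious observations per pair that reach the goal at no cost. The right-hand side is a monotone contraction, so the solution is unique.

The learner is *greedy* if it always executes a module minimizing $Q_t(s_t,\cdot)$. It is *greedy in the limit* if $Q_t(s_t,a_t)-v_t(s_t)\to0$ almost surely. By the Borel–Cantelli lemma, the latter includes Boltzmann exploration with geometric cooling. We measure performance by

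$$J=\limsup_{K\to\infty}\frac{\text{total cost of the first }K\text{ trials}}{K},$$

with $J=\infty$ if some trial never ends.

The condition $m\ge1$ cannot be replaced by $m=0$, with untried modules valued at zero. Take $\gamma=1$ and one non-goal state with two modules. The first costs 1 and reaches the goal with probability $1/2$. The second costs $C$ and reaches it surely. If the first attempt of the first module fails, that module is valued at $1+C$ once the second has been tried, and the greedy learner never uses it again. So $J=C$ with probability at least $1/2$, although $D=2$.

### 2.2 A Maximal Inequality

The main estimate concerns the most pessimistic value that a state ever receives,

$$W(s)=\sup_t v_t(s).$$

It holds for every way of selecting modules, even one designed to stop sampling at the worst moments.

**Theorem 1.** *Let $m\ge1$ and $0<\tau\le1/10$, and let the task be ε-stationary with $n\varepsilon D\le\tau^2$. Put*

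$$B(s)=(1+10\tau)\,v^*(s)+h,\qquad h=\frac D\tau\left(\frac{12}{m}+\frac{16\ln\big(3\ln(D/\tau^2)\big)}{m^2}\right).$$

*Then for every non-anticipating selection rule and every state $s$,*

$$\mathbb E\exp\Big(\frac{m\tau}{4D}\big(W(s)-B(s)\big)\Big)\le1.$$

*In particular, $\mathbb E\,W(s)\le B(s)$ and $\mathbb P(W(s)>B(s)+x)\le e^{-m\tau x/(4D)}$ for $x\geq 0$.*

*Proof.* Only the modules of $\pi$ play a role, so write $c(s)=c(s,\pi(s))$ and $p^*(s,x)=p^*(s,\pi(s),x)$. Set

$$\beta=\tau/D,\qquad \eta=\tau\beta,\qquad\lambda=\ln(1/\eta).$$

Then $\lambda\ge1$, $\beta c(s)\le\tau$, and

$$\beta mh=12+\frac{16\ln(3\lambda)}{m}.\tag{2}$$

*Step 1: independent samples.* Give each $s\ne g$ a stack of independent standard exponential variables $\zeta_{s,j}(x)$, for $j\ge1$ and $x\in S$. At the $j$-th execution of $\pi(s)$ in $s$, let the outcome be the $x$ that minimizes $\zeta_{s,j}(x)/p_t(x)$. This outcome has conditional law $p_t$, so the law of the process is unchanged.

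Whatever $p_t$ is, the outcome belongs to

$$O_{s,j}=\Big\{x:\ p^*(s,x)+\varepsilon>0,\ \ \frac{\zeta_{s,j}(x)}{p^*(s,x)+\varepsilon}\le\frac{\zeta_{s,j}(y)}{(p^*(s,y)-\varepsilon)^+}\ \text{ for all }y\ne x\Big\}.$$

These sets are independent, and identically distributed within each stack. Comparing exponential rates gives

$$\mathbb P(x\in O_{s,j})\le q(s,x):=\frac{p^*(s,x)+\varepsilon}{1-n\varepsilon}.$$

Note that $q\ge p^*$ and $\sum_x(q-p^*)(s,x)\le3n\varepsilon$.

*Step 2: an envelope.* Fix an integer $\bar N$. For a function $U$ and a set $O$, write $U(O)=\max_{x\in O}U(x)$. Define $U$ by $U(g)=0$ and

$$U(s)=\max\Big\{0,\ \max_{1\le N\le\bar N}\frac{\sum_{j\le N}\big(c(s)+\gamma U(O_{s,j})\big)-mh}{N+m}\Big\}.\tag{3}$$

The right-hand side is a monotone contraction. Hence $U$ is well defined, and it is bounded by a constant depending on $\bar N$.

Let $t\le\bar N$. Substitute into (1) the function that equals $h+U$ off the goal and 0 at the goal. With $N=N_t(s,\pi(s))$, the module $\pi(s)$ receives a value of at most

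$$\frac{Nh+\sum_{j\le N}\big(c(s)+\gamma U(O_{s,j})\big)}{N+m}\le h+U(s).$$

By monotonicity,

$$v_t\le h+U\qquad\text{for all }t\le\bar N.\tag{4}$$

*Step 3: one state at a time.* Fix $s\neq g$. For $w\ge0$, let $\psi_w$ solve (3) with the equation at $s$ replaced by $\psi_w(s)=w$. Then $\psi_w$ does not depend on the stack of $s$. Monotonicity gives $\psi_w\le\psi_{w+\delta}\le\psi_w+\delta$ for $\delta\geq0$, and uniqueness gives $\psi_{U(s)}=U$. Put

$$\xi_j(w)=c(s)+\gamma\psi_w(O_{s,j})-w.$$

Given the other stacks, the $\xi_j$ are i.i.d. continuous non-increasing functions with $\xi_j(0)\ge0$. If $V=U(s)$ is positive, then by (3) some $N$ satisfies $\sum_{j\le N}\xi_j(V)=m(h+V)$.

The following lemma compares $V$ with the result of one fresh transition. Part (a) will serve for small $m$ and part (b) for large $m$.

**Lemma 1.** *Let $\beta,h>0$, $m\ge1$, $\lambda\ge1$, $\eta=e^{-\lambda}$ and $X=e^{\beta mh/2}$. Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. random functions on $[0,\infty)$ that are continuous, non-increasing and uniformly bounded on bounded intervals, with $\xi(0)\ge0$. Let $V\ge0$ be a bounded function of $\xi_1,\xi_2,\dots$ such that, whenever $V>0$, some $N$ satisfies $\sum_{j\le N}\xi_j(V)\ge m(h+V)$.*

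*(a) If $X^2\ge32\lambda$ and $\nu=\beta$, then*

$$(1-\eta)\,\mathbb E e^{\nu V}\le\mathbb E\big[e^{\nu V}e^{\beta\xi(V)}\big].$$

*(b) If $X\ge17$ and $\nu=m\beta/2$, then*

$$(1-\eta)\,\mathbb E e^{\nu V}\le\mathbb E\big[e^{\nu V}e^{\beta\xi(V)}\big(1+\lambda\mathbf 1\{\xi(V)>mh/4\}\big)\big].$$

*Proof.* Let $\Lambda(w)=\mathbb Ee^{\beta\xi(w)}$, a continuous non-increasing function. Since $\xi$ is independent of $V$, we have $\mathbb E[e^{\nu V}e^{\beta\xi(V)}]=\mathbb E[e^{\nu V}\Lambda(V)]$.

If $\mathbb Ee^{\beta\xi(w)/2}\ge1$ for all $w$, then $\Lambda\ge1$ and both claims are immediate. Otherwise choose $w_1\ge0$ such that $z_j=e^{\beta\xi_j(w_1)/2}$ has mean 1. Put $\Gamma=\operatorname{Var}z_1=\Lambda(w_1)-1$.

If $V>w_1$, the non-negative martingale $z_1\cdots z_N$ reaches $X$. Hence $\mathbb P(V\le w_1)\ge1-1/X$. On $\{V\le w_1\}$ we have $1-\Lambda(V)\le-\Gamma$. Therefore

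$$\mathbb E\big[e^{\nu V}(1-\eta-\Lambda(V))\big]\le-\Big(1-\frac1X\Big)\Gamma+\int_\eta^1\mathbb E\big[e^{\nu V};\,1-\Lambda(V)>\alpha\big]\,d\alpha.\tag{5}$$

Fix an $\alpha$ for which the event in the integrand is non-empty, and choose $w>w_1$ with $\Lambda(w)=1-\alpha$. Put

$$z_j'=e^{\beta\xi_j(w)/2}\le z_j,\qquad Z_N=z_1'\cdots z_N',\qquad Z^*=\sup_{N\ge0}Z_N.$$

On that event $V>w$, and so

$$Z^*\ge Xe^{\beta mV/2}.\tag{6}$$

We have two bounds on $Z^*$. First, $Z_N^2$ is a supermartingale. Second,

$$Z_N-1=\sum_{j\le N}Z_{j-1}(z_j'-1)\le\sum_{j\le N}Z_{j-1}(z_j-1),$$

and the last sum is a martingale with second moment at most $\Gamma\sum_{j\geq0}(1-\alpha)^j=\Gamma/\alpha$. The maximal inequalities of Ville and Doob give

$$\mathbb P(Z^*\ge x)\le x^{-2},\qquad\mathbb E(Z^*-1)^2\le4\Gamma/\alpha.\tag{7}$$

For (a), inequality (6) gives $e^{\beta V}\le(Z^*-1)^2/(X-1)^2$. The integral in (5) is thus at most $4\Gamma\lambda/(X-1)^2\le16\Gamma\lambda/X^2\le\Gamma/2$. Since $X\geq2$, the right-hand side of (5) is non-positive.

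For (b), inequality (6) bounds the integrand by $X^{-1}\mathbb E[Z^*;Z^*\ge X]$. Put

$$\rho=X^{1/4}\ge2,\qquad\Pi=\mathbb E[z_1;z_1>\rho],\qquad\varphi=\min\{1,16\Gamma/\alpha\}.$$

By (7), $\mathbb EZ^*\le2$ and $\mathbb E[(Z^*)^2;Z^*\ge2]\le16\Gamma/\alpha$. Combining the latter with the tail bound in (7) gives

$$\mathbb P(Z^*\ge\rho)\le\varphi/\rho^2,\qquad\mathbb E[Z^*;Z^*\ge\rho^2]\le2\varphi/\rho^2.$$

Let $T$ be the first $N$ with $Z_N\ge\rho$. On $\{T<\infty\}$ we have $Z^*=Z_T\tilde Z^*$, where $\tilde Z^*$ is an independent copy of $Z^*$. Split $\mathbb E[Z^*;Z^*\ge X]$ according to the size of the last factor $z'_T$.

- The case $z_T'>\rho$ contributes at most $2\Pi\sum_{N\ge0}\mathbb EZ_N\le4\Pi/\alpha$, because $\mathbb Ez_1'\le\sqrt{1-\alpha}\le1-\alpha/2$.
- If $z_T'\le\rho$, then $Z_T\le\rho^2$, so $Z^*\ge X$ forces $\tilde Z^*\ge\rho^2$. This case contributes at most $(\varphi/\rho^2)\cdot\rho^2\cdot(2\varphi/\rho^2)\le\varphi^2/2$.

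As $\int_0^\infty\varphi^2\,d\alpha=32\Gamma$, the integral in (5) is at most $(4\lambda\Pi+16\Gamma)/X$. Since $X\ge17$, the right-hand side of (5) is at most $\lambda(1-1/X)\Pi$.

Finally, $z_1>\rho$ means $\xi_1(w_1)>mh/4$. Restricting to $\{V\le w_1\}$, where $\xi(V)\ge\xi(w_1)$, we get

$$\mathbb E\big[e^{\nu V}e^{\beta\xi(V)};\,\xi(V)>mh/4\big]\ge(1-1/X)\,\Pi.$$

This proves (b) and the lemma. ∎

*Step 4: a maximum principle.* Let $\mu=1$ if $m<4$, and $\mu=m/2$ otherwise. Put

$$\kappa=1+10\tau,\qquad f=1+\kappa\beta v^*,\qquad H=e^{\beta U},\qquad b_x=H(x)/f(x).$$

Then $1\le f\le1+2\tau$ and $b_g=1$. Let $\omega=\max_x\mathbb Eb_x^\mu\ge1$. We claim that $\omega=1$. Suppose not, let $s\ne g$ attain the maximum, and write $c=c(s)$.

By (2), the hypothesis of Lemma 1(a) holds when $m<4$, and that of Lemma 1(b) always holds. Let $O$ be a copy of $O_{s,1}$ independent of all stacks, and let $x\in O$ maximize $U$. Apply the lemma conditionally on the other stacks and take expectations:

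$$(1-\eta)\,\mathbb EH(s)^\mu\le e^{\beta c}\,\mathbb E\big[H(s)^{\mu-1}H(x)^\gamma(1+\lambda I)\big].\tag{8}$$

Here $I=0$ if $m<4$. Otherwise $I$ is the indicator of $c+\gamma U(x)-U(s)>mh/4$.

If $I=1$, then $\gamma\ln H(x)-\ln H(s)>\beta mh/4-1\ge2$. This has two consequences. First, $\gamma H(x)\ge1$. Second, $b_x\ge Rb_s$, where $R=e^{\beta mh/4-2}$.

For each state $y$, let $I_y=\mathbf 1\{b_y\ge Rb_s\}$ if $m\ge4$, and $I_y=0$ otherwise. Since $H^\gamma\le1-\gamma+\gamma H$, we obtain

$$H(x)^\gamma(1+\lambda I)\le1-\gamma+\gamma\sum_{y\in O}H(y)(1+2\lambda I_y).\tag{9}$$

We next check that, for every $y$,

$$b_s^{\mu-1}b_y(1+2\lambda I_y)\le(1-1/\mu)\,b_s^\mu+b_y^\mu/\mu.\tag{10}$$

When $I_y=0$ this is Young's inequality. When $I_y=1$ we have $m\ge4$, so $\mu-1\ge m/4$. By (2),

$$(\mu-1)\ln R=(\mu-1)\Big(1+\frac{4\ln(3\lambda)}m\Big)\ge\ln\mu+\ln(3\lambda).$$

Hence $b_y^\mu/\mu\ge R^{\mu-1}b_s^{\mu-1}b_y/\mu\ge3\lambda\,b_s^{\mu-1}b_y$, which proves (10).

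The right-hand side of (10) has expectation at most $\omega$, and also $\mathbb Eb_s^{\mu-1}\le\omega$. Insert (9) into (8), use the independence of $O$, and divide by $e^{\beta c}f(s)^{\mu-1}\omega$. This gives

$$(1-\eta)e^{-\beta c}f(s)\le1-\gamma+\gamma\sum_yq(s,y)f(y)\le f(s)-\kappa\beta c+6n\varepsilon,$$

where the last step uses the equation for $v^*$.

The left-hand side is at least $(1-\eta-\beta c)f(s)$. Since $c\ge1$, both $\eta$ and $n\varepsilon$ are at most $\tau\beta c$. It follows that

$$\kappa\le(1+2\tau)(1+\tau)+6\tau<1+10\tau,$$

a contradiction. So $\omega=1$.

We have shown that $\mathbb Ee^{\mu\beta U(s)}\le f(s)^\mu\le e^{\mu\beta\kappa v^*(s)}$ for every $s$. Use (4) and let $\bar N\to\infty$ to get $\mathbb Ee^{\mu\beta(W(s)-B(s))}\le1$. Since $\mu\ge m/4$, Jensen's inequality completes the proof. ∎

The optimality of $\pi$ was not used. The theorem therefore also holds for the value function of any other stationary deterministic policy, such as a handcrafted switching rule, with $D$ a bound on that value function.

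### 2.3 The Cost of a Trial

A learner that is greedy in the limit eventually has accurate statistics for the modules it keeps using. Its actual cost is therefore controlled by its estimates.

**Theorem 2.** *Under the assumptions of Theorem 1, let the learner be greedy in the limit, and put $\vartheta=2\varepsilon\sum_xW(x)$. Almost surely on $\{\vartheta<1\}$, every trial ends and*

$$J\le\frac{W(s_0)}{1-\vartheta}.$$

*In particular, $\mathbb EJ\le B(s_0)$ in a stationary task. In general, for $x\ge0$ and $0<\delta<1$,*

$$\mathbb P\Big(J>\frac{B(s_0)+x}{1-\delta}\Big)\le e^{-m\tau x/(4D)}+\frac{2n\varepsilon\max_sB(s)}{\delta}.$$

*Proof.* By Theorem 1, $W$ is almost surely finite. All limits below hold almost surely, and $\|\cdot\|$ is the maximum norm.

There are finitely many state-module pairs, so $N_t(s_t,a_t)\to\infty$. By the strong law for martingales, the estimated probability of outcome $x$ for the pair $(s_t,a_t)$ is at least $p_t(x)-2\varepsilon-o(1)$. Write $c_t=c(s_t,a_t)$. Since the learner is greedy in the limit,

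$$v_t(s_t)\ge c_t+\gamma\sum_xp_t(x)v_t(x)-\vartheta-o(1).\tag{11}$$

Next we show that $\|v_{t+1}-v_t\|\to0$. The two estimated models differ only at $(s_t,a_t)$. On functions between 0 and $W$, their Bellman updates at this pair differ by at most

$$\delta_t=\frac{\|c\|+\|W\|}{N_t(s_t,a_t)+m}\to0.$$

For large $t$ this pair has estimated cost at least $1/2$ in both models. An optimal policy of either model therefore uses it at most $2\|W\|$ times in expected discounted count. Iterating the Bellman inequality for $v_t$ along an optimal policy of model $t+1$ gives $v_t-v_{t+1}\le2\|W\|\delta_t$. The reverse bound is symmetric.

Let $\chi_t$ indicate that the trial continues after step $t$. The conditional expectation of $\chi_tv_t(y_t)$ given the past is $\gamma\sum_xp_t(x)v_t(x)$. The martingale strong law applies to the differences, after stopping when $\|v_t\|$ exceeds an arbitrary constant.

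Let $C_T=\sum_{t<T}c_t$, so that $C_T\ge T$, and let $K_T$ be the number of trials begun before step $T$. Summing (11) and telescoping within each trial gives

$$(1-\vartheta)C_T\le\sum_{t<T}\big(v_t(s_t)-\chi_tv_t(y_t)\big)+o(T)\le K_TW(s_0)+\sum_{t<T}\|v_{t+1}-v_t\|+o(T).$$

The last two terms are $o(C_T)$. If $\vartheta<1$, it follows that $K_T\to\infty$. Taking $T$ at the ends of trials gives the bound on $J$. The other claims follow from Theorem 1 and Markov's inequality for $\vartheta$. ∎

For stationary tasks, the choice $\tau=1/10$ gives

$$\mathbb EJ\le D\Big(2+\frac{120}m+\frac{160\ln(3\ln(100D))}{m^2}\Big).\tag{12}$$

Smaller $\tau$ gives near-optimality. If $m\ge\tau^{-2}+\tau^{-1}\sqrt{\ln(3\ln(D/\tau^2))}$, then $\mathbb EJ\le v^*(s_0)+38\tau D$.

## 3 An Example

The double logarithm in (12) is real, and so is its dependence on $m$. The example below has one start state and no outside intervention. The learner is greedy from the first step, and breaks ties by a fixed order of the modules in each state.

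**Theorem 3.** *There are absolute constants $c_0>0$ and $D_0$ with the following property. For every $D\ge D_0$ and every integer $m\ge1$, there is a finite stationary task with $\gamma=1$, $O(D)$ states, immediate costs at least 1 and $\max_sv^*(s)\le D$, together with an order of its modules, on which the greedy learner satisfies*

$$\mathbb P\Big(J\ge c_0D\Big(1+\frac{\ln\ln D}{m^2}\Big)\Big)\ge0.9.$$

The mechanism is as follows. If a transition of probability $1/L$ is sampled until it first occurs, its empirical frequency has mean of order $(\ln L)/L$. The learner can therefore be led to overweight a set of destinations by a factor of order $\ln L$. It can do so for just those destinations that have had a rare run of bad luck, and runs of length of order $\ln\ln L$ are still frequent enough.

The rest of this section proves the theorem.

### 3.1 The Task and its Modules

Put $L=\lfloor(D-2)/3\rfloor$ and $k=\lfloor\frac14\log_2\ln L\rfloor$. A task with a single module of cost $D$ has $J=D$. This settles the case $m>k$. It also shows that, for $m\le k$, it suffices to prove a lower bound of order $Lk/m^2$.

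Assume $m\le k$, and take $D_0$ large enough for the estimates below. Set

$$\theta=\frac{Lk}{6m},\qquad\sigma=\frac{\theta}{60m}=\frac{Lk}{360m^2}.$$

The states are $g$, $s_0$, $d$, and $u_i,r_i,e_i,e_i'$ for $1\le i\le L$. We write $u_{L+1}=g$. The ordinary modules are listed in Table 1, in tie-breaking order.

| State | Module | Cost | Outcome |
|---|---|---|---|
| $s_0$ | start | 1 | $d$ |
| $d$ | enter | 1 | $u_1$ |
| $d$ | give up | $\sigma$ | $g$ |
| $u_i$ | step | 1 | $r_i$ with probability $1/L$, otherwise $u_{i+1}$ |
| $r_i$ | draw | $L$ | $g$ or $r_i$, each with probability $1/2$ |
| $e_i$ | sample | 1 | $u_i$ |
| $e_i$ | stop | 2 | $g$ |
| $e_i'$ | test | 1 | $u_i$ or $r_i$, each with probability $1/2$ |
| $e_i'$ | stop | $\theta$ | $g$ |

**Table 1.** The ordinary modules.

We have $v^*(r_i)=2L$ and $v^*(u_i)\le3L$, so $\max_sv^*(s)\le3L+2\le D$.

We add deterministic *disposable* modules, all with the same large cost $\bar c$. Their numbers involve integers $M_i,M_i'$ to be chosen below.

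- At $s_0$, after *start*, come $m$ modules leading to $d$. Then, for $i=1,\dots,L$ in turn, come $M_i$ modules leading to $e_i$ and $M_i'$ modules leading to $e_i'$.
- At $u_1$, before *step*, come $m$ modules leading to $g$.
- At $u_{i+1}$, for $1\le i<L$, before *step*, come $M_i+M_i'$ modules leading to $g$.

An untried module has estimate zero, and a tried one has a positive estimate. So the learner executes the untried modules of a state in the listed order, and the state has value zero as long as one remains. The disposable modules at $s_0$ thus fix a schedule of trials.

Draw the successive outcomes of each module in advance, independently. From now on $v$ and $Q$ denote the current estimates. By (1), at all times,

$$v(r_i)=\frac{L\cdot(\text{number of draws at }r_i)}{(\text{number of those that reached }g)+m}.\tag{13}$$

By the strong law, the supremum of (13) over all $i$ and all numbers of draws is almost surely finite. The estimates of *step* and *start* never exceed this supremum plus $L+2$. A used disposable module has estimate at least $\bar c/(1+m)$.

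We can therefore choose $\bar c$ so that, with probability at least $0.99$, no used disposable module ever attains the minimum in (1). On that event the run is the same as if disposable modules were deleted after use. We analyse this simplified process.

### 3.2 Details of Learning

The first trial executes *start* and *enter*, and the second executes *give up*. The next $m-1$ trials execute *enter*, because its estimate is below 1 while that of *give up* is $\sigma/(1+m)\ge1$. At this point *enter* has been used exactly $m$ times, and *step* has never been used.

Phase $i$ consists of the $M_i$ trials through $e_i$, followed by the $M_i'$ trials through $e_i'$. The disposable modules at $u_{i+1}$ last throughout this phase, so $v(u_{i+1})=0$ during it. The statistics of *step* at $u_i$ and of *draw* at $r_i$ do not change in any other phase.

We choose $M_i$ and $M_i'$ inductively. The only effect of earlier phases on phase $i$ is the number of disposable modules left at $u_i$. This number has finitely many possible values, so the choices can be made to work for all of them.

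*The trials through $e_i$.* Let $G_i$ be the index of the first execution of *step* at $u_i$ that leads to $r_i$. It is geometric with parameter $1/L$.

Before this outcome occurs, $v(u_i)<1$, so *sample* has an estimate below 2. The estimate of *stop* tends to 2 as it is used. Hence *sample* keeps being executed. Choose $M_i$ so large that $r_i$ is reached in these trials with probability at least $1-1/(200L)$.

After the trial that reaches $r_i$, we have $v(r_i)\ge L/(1+m)$, and *sample* has been used at least $G_i$ times. Thus

$$Q(e_i,\text{sample})\ge\frac{G_i}{G_i+m}\Big(2+\frac{v(r_i)-m}{G_i+m}\Big)\ge2.$$

The last inequality holds because $v(r_i)-m\ge2m(1+m)$. The estimate of *stop* is always below 2, so *sample* is not used again.

*The trials through $e_i'$.* Let $N_i$ be the current number of executions of *step* at $u_i$, and let $j_i\ge1$ be the number that led to $r_i$. Put

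$$q_i=\frac{j_i+m}{N_i+m}.$$

In the estimated model, *step* passes on to $u_{i+1}$ with probability $1-q_i$. It leads to $r_i$ with probability $j_i/(N_i+m)\ge q_i/(1+m)$.

Imagine these trials continuing forever, with $v(u_{i+1})=0$. If *test* is used infinitely often, then so is *step*, and $q_i\to1/L$ almost surely. Otherwise the estimate of *stop* tends to $\theta$, so the final estimate of *test* is at least $\theta$. That estimate is at most $2+v(r_i)$.

We can therefore choose $M_i'$ so that, except with further probability $1/(200L)$, at the end of the phase

$$q_i\le2/L\qquad\text{or}\qquad v(r_i)\ge\theta-2.\tag{14}$$

Call $i$ *hot* if the second inequality holds.

*Hot indices with few samples.* Let $E_i$ be the following event about the outcomes drawn in advance:

- $G_i\le L$;
- the first $k-1$ draws at $r_i$ return to $r_i$;
- the first $m$ tests at $e_i'$ lead to $r_i$.

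Suppose that $E_i$ holds and that $r_i$ was reached from $e_i$. As long as there have been at most $m$ tests, (13) gives $v(r_i)\ge Lk/(2m+1)\ge2\theta$ between trials. After $m$ tests,

$$Q(e_i',\text{test})=\tfrac12\big(1+v(r_i)\big)\ge\theta,$$

so *test* is not used again. No test leads to $u_i$. Hence $i$ is hot and

$$q_i=\frac{1+m}{G_i+m}\ge\frac1{G_i}.\tag{15}$$

### 3.3 Results

The variables $\mathbf 1_{E_i}/G_i$ are independent and lie in $[0,1]$. The last two conditions in $E_i$ have joint probability $2^{-(k-1)-m}\ge4^{-k}\ge(\ln L)^{-1/2}$. Therefore

$$\mathbb E\sum_{i=1}^L\frac{\mathbf 1_{E_i}}{G_i}\ge\frac1{\sqrt{\ln L}}\sum_{j=1}^L\frac{(1-1/L)^{j-1}}j\ge\frac{\sqrt{\ln L}}e.$$

The variance of the sum is at most its mean. By Chebyshev's inequality, the sum is at least 1 with probability at least $0.99$ when $L$ is large.

Adding the failure probabilities, all the events above hold together with probability at least $0.97$. Assume that they do. Then (15) gives $\sum_{i\text{ hot}}q_i\ge1$, and (14) gives $q_i\le2/L$ for every other $i$.

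Consider the estimated model after the last phase. Starting from $u_1$, the probability of reaching some $r_i$ with $i$ hot is at least

$$\frac1{1+m}\prod_{i\text{ not hot}}(1-q_i)\;\Big(1-\prod_{i\text{ hot}}(1-q_i)\Big)\ge\frac{(1-2/L)^L\,(1-e^{-1})}{2m}.$$

For large $L$ we have $(1-2/L)^L\ge1/8$ and $\theta-2\ge0.9\,\theta$. Hence $v(u_1)\ge\theta/(30m)$. Since *enter* was used exactly $m$ times,

$$Q(d,\text{enter})=\tfrac12\big(1+v(u_1)\big)\ge\sigma>Q(d,\text{give up}).$$

The schedule at $s_0$ is now exhausted. The next trial executes *start* and *give up*. This leaves the estimate of *enter* unchanged, and the estimate of *give up* stays below $\sigma$. The same is true of every later trial, so

$$J=1+\sigma\ge\frac{Lk}{360m^2}.$$

This proves Theorem 3. ∎

Together with (12), Theorem 3 gives the worst-case order stated in the introduction.

## 4 Related Work

The analysis of ε-stationary problems in [8] was extended to Q-learning and other value-based methods by Szita, Takács and Lőrincz [14], and by Csáji and Monostori [5]. These results retain the assumption of infinite exploration.

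It has long been known that certainty-equivalent control can settle on a suboptimal policy [4]. Denrell and March [6] named the underlying sampling bias the hot stove effect. Shin, Ramdas and Rinaldo [12] study the bias of adaptively collected means, and Banihashem et al. [2] bound the failure probability of greedy bandit learners. Theorem 1 bounds how far such biases can accumulate through the Bellman equations. Koenig and Simmons [9] showed that charging for every action makes zero-initialized greedy learning efficient in deterministic goal-directed tasks.

The closest work obtains exploration from strong optimism. Even-Dar and Mansour [7] use very large initial values in Q-learning. The optimistic initial model of Szita and Lőrincz [13] adds one fictitious observation per pair, as in (1). Its guarantee requires a fictitious reward that grows polynomially with the horizon and logarithmically with the numbers of states and actions. Tarbouriech et al. [15] use the same $N+1$ skewing towards the goal, together with a confidence bonus. Lee and Oh [10] use a bonus proportional to $1/N$, whose coefficient is at least of order $H\log(HSA/\delta)$ in their notation. Like us, they settle for estimates that are only nearly optimistic. More recently, Xu, Wei and Chen [16] use optimistic pseudo-counts within posterior sampling, and Zamir et al. [17] sharpen episodic regret bounds with a smaller bonus.

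These methods come with regret or sample-complexity guarantees, which we do not provide. Our question is what remains when the optimism is a fixed number of fictitious successes. An argument that controls all estimates at once must then lose a factor of order $\log n$: among $n$ states like $r_i$, one typically begins with about $\log_2n$ failures. Theorem 1 avoids this loss by controlling each state in distribution. We know of no earlier bound for (1) under adaptive sampling that is independent of the number of states, and of no earlier matching lower bound.

Several devices in the proof are borrowed. Clamping the value of one state follows the absorbing-MDP construction of Agarwal, Kakade and Yang [1], who treat fixed sample sizes. Coupling all distributions by exponential clocks is standard; see [11]. The split at the first crossing in Lemma 1(b) is in the style of the Hoffmann-Jørgensen inequality.

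## 5 Summary and Conclusions

Without the exploration assumption of [8], ADP need not become optimal, but it keeps a guarantee that is independent of the size of the task. For finite stationary goal-directed tasks with costs at least 1, zero initial tables and counters started at an integer $m\ge1$, the worst-case expected long-run cost of greedy ADP is $\Theta(D(1+m^{-2}\log\log D))$ for large $D$. For ε-stationary tasks the same order holds in probability, with the additional error term of Theorem 2.

The results have limits. The comparison is with $D$, the largest optimal cost over all states, which may exceed $v^*(s_0)$. The cost bound is asymptotic and its constants are large, so it gives no numerical prediction for the robot of [8], whose initial tables are not reported. The example uses very many modules, unequal costs and a prescribed tie-breaking order. We leave open whether the double logarithm persists with a bounded number of modules per state, and what happens for fractional weights $0<m<1$.
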